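\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\homs}{\mathsf{homs}}
\newcommand{\Supp}{\mathsf{Supp}}
\newcommand{\Space}{\mathsf{Space}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\tr}{\operatorname{tr}}

\title{On the Optimality of the Weisfeiler-Leman Test:\\
Trading Symmetry for Space in Motif Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Weisfeiler-Leman (WL) dimension of a graph motif parameter is the largest treewidth in its support. This identifies the level of one hierarchy at which the motif can be counted. It leaves open whether an architecture that pools nodes, rewires its input or marks random nodes can count the motif far more cheaply. We show that the WL-dimension governs the cost of these methods too. We work with the choiceless algorithms of Blass, Gurevich and Shelah, extended by unlimited time, arbitrary functions on numbers, and $s$ symmetry-breaking random choices. For every labeled graph motif parameter of WL-dimension $k$, the space required on $n$-node graphs is at least $(n/(s\log n))^{\Omega(k/\log k)}$ and at most $n^{O(1)}(n\log n/s)^{O(k)}$. For subgraph counts of unlabeled patterns, induced subgraph counts and graphlet counts we remove the factor $\log k$. The exponent of the WL test is therefore optimal for these problems up to a constant factor, even against algorithms that individualize $n^{0.99}$ nodes. No complexity assumption is used.
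\end{abstract}

\section{Introduction}

\paragraph{Context.}
The expressive power of graph neural networks (GNNs) is commonly measured against the $k$-dimensional Weisfeiler-Leman ($k$WL) test \citep{morris,xu}, and counting patterns is a standard benchmark for it \citep{chen}. Counts of subgraphs, induced subgraphs and graphlets are all \emph{graph motif parameters}, that is, finite linear combinations of homomorphism counts \citep{cdm}. Building on \citet{neuen} and \citet{seppelt}, \citet{lb} proved that the least $k$ for which $k$WL determines such a parameter, its \emph{WL-dimension}, is the largest treewidth in the combination.

The practical interest of this number lies in cost: $k$WL maintains $n^k$ colors. Yet the WL-dimension is a lower bound only within the WL hierarchy. It is witnessed by one fixed pair of graphs, and an algorithm that can build sets distinguishes two fixed graphs at constant cost. Many architectures leave the hierarchy. They create cells and clusters depending on their input, or they break symmetry by marking nodes \citep{papp} or by drawing random features \citep{abboud}. Can such methods count motifs far more cheaply than $k$WL, and how much symmetry must they break to do so? Three lines of work bear on this question.

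\begin{itemize}
\item \emph{\underline{Conditional lower bounds:}} The Exponential Time Hypothesis (ETH) excludes time $n^{o(k/\log k)}$ for classes of motif parameters of WL-dimension $k$ \citep{marx,cdm,cdnw}. Refutations of ETH have recently been announced; see the references in \citet{stars}.

\item \emph{\underline{Symmetric circuits:}} \citet{dps} and \citet{dwivedi} relate treewidth to the size of symmetric circuits for homomorphism polynomials. These results are unconditional. However, a circuit is wired before its input is seen, so it cannot create objects adaptively or choose a node.

\item \emph{\underline{Choiceless computation:}} The algorithms of \citet{bgs} build arbitrary nested sets, provided that they treat symmetric objects alike. They subsume the Deep Weisfeiler Leman algorithms of \citet{gsw}, and they defeat the classical counterexamples to WL \citep{cfi,drr}. \citet{openai} recently found a polynomial-time query, the solvability of certain linear systems on growing grids, that they cannot decide in polynomial time. This has been extended to rank operators and witnessed symmetric choice \citep{lean}. These results do not concern fixed patterns or unrestricted choices.
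\end{itemize}

We study choiceless algorithms that may additionally make $s$ unrestricted random choices. As in the definition of the WL-dimension, computations on numbers are free. We charge only for space. Our contributions are as follows.

\begin{itemize}
\item \emph{Every} labeled graph motif parameter of WL-dimension $k$ requires space $(n/(s\log n))^{\Omega(k/\log k)}$. The constant in the exponent is absolute, although the algorithm may depend on the parameter and on $n$.

\item Conversely, $s$ choices suffice for space $n^{O(1)}(n\log n/s)^{O(k)}$. Thus the effect of symmetry breaking is to replace $n$ by roughly $n/s$, while the WL-dimension stays in the exponent.

\item For subgraph counting, induced subgraph counting and graphlet counting, the exponent in the lower bound improves to $\Omega(k)$. This covers matchings, paths and cycles, where the ETH-based bounds of \citet{cdm} lose a logarithmic factor.
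\end{itemize}

The lower bound builds on two earlier ideas. From \citet{openai} we take the idea of protecting a parity system by coordinates attached to the faces of a complex, so that objects with small orbits are sensitive to few faces. From \citet{marx} we take the routing of a hard instance through a fixed pattern. We replace the Heisenberg groups of the former by perfect groups, which is what allows us to handle choices. We also replace the transfer between supported objects of \citet{bgs} and \citet{drr} by a direct argument whose constants do not depend on the algorithm. The upper bound starts from Zemlyachenko's individualization argument \citep{babai,zkt}. Three lemmas are only sketched in the main text, and the appendices prove them in full.

\section{Preliminaries}

\paragraph{Labeled graphs.}
Graphs are finite, undirected and simple. In a \emph{labeled graph}, each node and each edge has a label from a fixed finite alphabet. Homomorphisms preserve edges and labels, and $\homs(F,G)$ counts those from $F$ to $G$. A labeled graph is a \emph{core} if all its endomorphisms are automorphisms. The product $G\times B$ consists of the pairs of equally labeled nodes. Two pairs are joined by an edge with a given label if both coordinates are. Hence $\homs(F,G\times B)=\homs(F,G)\homs(F,B)$.

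Logarithms are binary. We identify finite sets with their characteristic vectors over $\F$ where convenient.

\paragraph{Graph motif parameters.}
A \emph{labeled graph motif parameter} is a function $\Gamma=\sum_i\mu_i\,\homs(F_i,\cdot)$, where the finitely many $F_i$ are pairwise non-isomorphic and the $\mu_i$ are nonzero rationals. The $F_i$ form its \emph{support} $\Supp(\Gamma)$. By \citet{lb}, the WL-dimension of $\Gamma$ is the least $k\geq1$ that bounds the treewidth of every $F_i$. We also use that the functions $\homs(F,\cdot)$, for pairwise non-isomorphic $F$ with at most $p$ nodes, are linearly independent on labeled graphs with at most $p$ nodes \citep{lovasz}.

\paragraph{Algorithms with few choices.}
We extend the presentation of choiceless computation given by \citet{rossman}. The \emph{objects} over $G$ are its nodes, which have no members, and all finite sets of objects. Automorphisms of $G$ act on objects in the natural way. An object is \emph{pure} if no node occurs in it at any depth. Numbers and strings are encoded as pure objects.

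\emph{Terms} are built from variables, $\emptyset$, and a constant $V$ for the set of nodes, using:
\begin{itemize}
\item the pair $\{\sigma_1,\sigma_2\}$, the union $\bigcup\sigma_1$, the cardinality of $\sigma_1$, and the unique member of a singleton $\sigma_1$;
\item the tests $\sigma_1=\sigma_2$ and $\sigma_1\in\sigma_2$, with values $0$ and $1$;
\item the atomic type $\mathsf{atp}(\sigma_1,\sigma_2)$ of two nodes, a pure code for their equality, adjacency and labels;
\item $f(\sigma_1)$, where $f$ is \emph{any} function from pure objects to pure objects;
\item the comprehension $\{\sigma_1: x\in\sigma_2,\ \sigma_3\}$, where $x$ is a fresh variable.
\end{itemize}
An operation on unsuitable arguments returns $\emptyset$. To evaluate a comprehension under an assignment $\alpha$, we first evaluate $\sigma_2$. For each member $y$ of the result we evaluate $\sigma_3$ under $\alpha[x\mapsto y]$ and, if this gives $1$, collect the value of $\sigma_1$ under that assignment. Evaluation commutes with automorphisms of $G$.

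An \emph{algorithm} consists of terms $\mathsf{Out}(x)$, $\mathsf{Pool}(x)$ and $\mathsf{Next}(x,y)$. Its initial state is $\emptyset$. In state $X$ it halts if $\mathsf{Out}(X)$ is a nonempty pure object, which encodes its output. Otherwise it draws a uniformly random member $y$ of $\mathsf{Pool}(X)$, taking $y=\emptyset$ if there is none, and moves to $\mathsf{Next}(X,y)$. A draw from a pool that is not pure is a \emph{choice}. Ordinary coin flips are therefore free.

\paragraph{Space.}
The \emph{space} of an evaluation is the sum of three numbers: the number of input nodes, the number of assignments used, and the number of objects that occur, at any depth, in an assigned or computed value. The space of a run is the maximum over its evaluations.

Let $\Space_\Gamma(n,s)$ be the least $T$ for which some algorithm behaves as follows on every labeled graph $G$ with at most $n$ nodes. Every run makes at most $s$ choices and uses space at most $T$, and the output is $\Gamma(G)$ with probability at least $2/3$. Time is not restricted. Note that $\Space_\Gamma(n,s)\geq n$.

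\begin{example}\label{ex:tables}
A \emph{table} is a set of pairs, each consisting of an index object and a pure value. The indices can be nodes, tuples, cells or clusters. Lookup, filtering, products of index sets and grouping into classes each take a bounded number of nested comprehensions. So does aggregation by any function of a multiset of values, because the set of pairs (value, multiplicity) is pure. The space of each operation is polynomial in the size of its tables, with an absolute degree. These operations express $k$WL in space $n^{O(k)}$. They also express message passing combined with input-dependent lifting, rewiring and pooling. Marking $s$ adaptively sampled nodes takes $s$ choices. \qed
\end{example}

\section{Characterizing the cost of graph motif parameters}\label{sec:lower}

Our main result bounds the space needed for every parameter and every number of choices.

\begin{theorem}\label{thm:main}
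There are absolute constants $c_0,C_0>0$ with the following property. For every labeled graph motif parameter $\Gamma$ of WL-dimension $k\geq2$ there is $a>0$ such that, for all $n\geq2$ and $1\leq s\leq n$,
\[
\frac1a\left(\frac{n}{s\log n}\right)^{c_0k/\log k}
\ \leq\ \Space_\Gamma(n,s)\ \leq\
a\,n^{C_0}\left(\frac{n\log n}{s}\right)^{C_0k}.
\]
\end{theorem}

\begin{example}
Fix $0<\varepsilon\leq1$ and allow $\lceil n^{1-\varepsilon}\rceil$ choices. The optimal exponent of $n$ then lies between $c_0\varepsilon k/\log k$ and $C_0(1+\varepsilon k)$. Hence the members of a class of motif parameters can be computed in space $O(n^b)$, with a common exponent $b$, \emph{if and only if} their WL-dimension is bounded. In contrast, with $\lceil n/\log n\rceil$ choices a single exponent suffices for all motif parameters. \qed
\end{example}

We prove the lower bound here and the upper bound in Section~\ref{sec:upper}. The hard inputs are built from a parity system on an auxiliary graph $Y$.

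Let $Y$ be connected and let $\Phi$ be a nonempty set of triangles of $Y$. For an edge set $c$, let $\curl c\subseteq\Phi$ consist of the triangles containing an odd number of edges of $c$. For $U\subseteq V(Y)$, let $\cut U$ consist of the edges with exactly one end in $U$. Both maps are linear over $\F$, and $\curl\cut U=0$. We call $(Y,\Phi)$ a \emph{$(\tau,w)$-complex} if:
\begin{itemize}
\item[(C1)] every vertex has degree at most $w$;
\item[(C2)] if $|\curl c|\leq\tau$, then $\curl c=\curl c'$ for some $c'$ with $|c'|\leq w$;
\item[(C3)] if $\curl c=0$ and $|c|\leq3w$, then $c=\cut U$ for some $U$ with $|U|<|V(Y)|/5$.
\end{itemize}
A \emph{routing} in a labeled graph $F$ assigns to each vertex $i$ of $Y$ a node $\rho(i)$ of $F$, and to each edge $e=ij$ a connected set $P_e\subseteq V(F)$ containing $\rho(i)$ and $\rho(j)$. For $v\in V(F)$, put $E_v=\{e:v\in P_e\}$, and let $\Phi_v$ consist of the triangles with an edge in $E_v$. The \emph{load} of the routing is $L=\max_v|\Phi_v|$.

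\begin{proposition}\label{prop:lower}
Suppose that a $(\tau,w)$-complex has a routing of load $L$ in some $F\in\Supp(\Gamma)$, and put $\kappa=\tau/(3L)$. Then
\[
\Space_\Gamma(n,s)=\Omega\big((n/(s\log n))^{\kappa}\big),
\]
with a constant independent of $n$ and $s$. If $F$ is a core, the same bound holds for deciding whether $\homs(F,G)>0$.
\end{proposition}

\paragraph{The inputs.}
Fix a vertex $i_0$ of $Y$ and an even integer $N\geq6$. For $b\in\F$, the nodes of $G^b$ are the triples $(v,u,y)$ with $v\in V(F)$, $u\in[N]^{\Phi_v}$ and $y\in\F^{E_v}$ that satisfy
\begin{equation}\label{eq:parity}
\sum_{e\ni i}y_e=b\cdot[i=i_0]\qquad\text{for all $i$ with }\rho(i)=v.
\end{equation}
Here $[i=i_0]$ is $1$ if $i=i_0$ and $0$ otherwise. Nodes $(v,u,y)$ and $(v',u',y')$ are adjacent if $vv'\in E(F)$ and they agree on all $u$- and $y$-coordinates that they have in common. Labels are inherited from $F$. Let $A$ be the disjoint union of $R$ copies of $G^1$. Let $A_j$ be obtained from $A$ by replacing the $j$th copy with $G^0$. Finally, let $p$ be the largest number of nodes of a graph in $\Supp(\Gamma)$.

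\begin{lemma}\label{lem:differ}
There is a labeled graph $B$ with at most $p$ nodes such that $\Gamma(A\times B)\neq\Gamma(A_j\times B)$ for all $j$. If $F$ is a core, then $\homs(F,A)=0<\homs(F,A_j)$.
\end{lemma}

\begin{proof}[Proof Sketch]
Making a linear system homogeneous cannot reduce its number of solutions, and the identity of $F$ lifts only to $G^0$. So $\homs(F,A)<\homs(F,A_j)$. The factor $B$ prevents cancellation against the other terms of $\Gamma$. See Appendix~\ref{app:first}.
\end{proof}

\paragraph{Their symmetries.}
Let $\mathcal E$ be the group of functions $\varphi\colon[N]\to\F$ with $\sum_u\varphi(u)=0$, and put $K=(\mathcal E\rtimes\mathrm{Alt}(N))^{\Phi}$. An element $(\varphi,\pi)$ of the factor for a triangle $t$ fixes each node $(v,u,y)$ with $t\notin\Phi_v$. On the other nodes, it adds $\varphi(u_t)$ to $y_e$ for each edge $e\in E_v$ of $t$, and then replaces $u_t$ by $\pi(u_t)$.

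This preserves \eqref{eq:parity}, because $t$ has zero or two edges at each vertex. It preserves adjacency, because adjacent nodes that share such a coordinate $y_e$ also share $u_t$. Different factors commute. Hence $K$ acts by automorphisms on $G^0$ and $G^1$.

We write $K_j$ for the group acting in this way on the $j$th copy only. A run on $A$ \emph{touches} copy $j$ if it draws an object that is not fixed by $K_j$. The next two lemmas also hold for $A\times B$ and $A_j\times B$, with the groups acting on the first coordinate.

\begin{lemma}\label{lem:touch}
A run on $A$ with space at most $T$ and at most $s$ choices touches at most $2s\log T$ copies.
\end{lemma}

\begin{proof}[Proof Sketch]
A chosen object may be a complicated set that involves every copy. However, $K$ is perfect, and this forces an object moved by $r$ of the groups $K_j$ to have an orbit of size at least $2^{r/2}$. See Appendix~\ref{app:first}.
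\end{proof}

\begin{lemma}\label{lem:couple}
Suppose that $L\leq\tau/3$ and that all runs of an algorithm on $A$ use space less than $N^{\tau/3}$. For every $j$, its runs on $A$ and $A_j$ can be coupled so that, whenever the first halts without touching copy $j$, the second halts with the same output.
\end{lemma}

\begin{proof}[Proof Sketch]
While copy $j$ is untouched, every object built has a small $K_j$-orbit. It is then sensitive only to sums of $y$-coordinates that have small curl. By (C2) these sums can be written with few edges, and by (C3) they can be corrected consistently for the changed equation at $i_0$. The corrections translate objects over $A$ into objects over $A_j$ and commute with every term. See Appendix~\ref{app:couple}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take an algorithm with space $T=\Space_\Gamma(n,s)$. As $T\geq n$, we may assume $\kappa\geq1$, that is, $L\leq\tau/3$. We may also assume $T\leq n^\kappa$. Put $R=\lceil20\kappa s\log n\rceil$.

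The graphs in Lemma~\ref{lem:differ} have at most $R\,p^2\,2^{|E(Y)|}N^L$ nodes. If this exceeds $n$ for $N=6$, then $n/(s\log n)$ is bounded by a constant and there is nothing to prove. Otherwise take the largest even $N$ for which it is at most $n$. Then $N^L=\Omega(n/(s\log n))$, so it suffices to show $T\geq N^{\tau/3}$.

Suppose that $T<N^{\tau/3}$. By Lemma~\ref{lem:touch}, every run on $A\times B$ touches at most $R/10$ copies. So some copy $j$ is touched with probability at most $1/10$. By Lemma~\ref{lem:couple}, the output on $A_j\times B$ equals $\Gamma(A\times B)$ with probability at least $2/3-1/10>1/3$. This output is wrong by Lemma~\ref{lem:differ}, a contradiction. For cores, apply the same argument to $A$ and $A_j$.
\end{proof}

It remains to find routings of small load. Let $F\boxtimes K_q$ arise from $F$ by replacing each node by a $q$-clique and each edge by a complete bipartite graph. A node set is \emph{matching-linked} if any disjoint pairs of its members can be joined by disjoint paths. The \emph{linkage capacity} $\gamma(F)$ is the limit inferior of $M_q/q$ as $q\to\infty$, where $M_q$ is the largest size of a matching-linked set in $F\boxtimes K_q$. Labels play no role here.

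\begin{theorem}[\citealp{cdnw}, building on \citealp{marx}]\label{thm:linkage}
Every graph $F$ of treewidth $k\geq2$ has $\gamma(F)=\Omega(k/\log k)$, with an absolute constant.
\end{theorem}

\begin{lemma}\label{lem:route}
Every nonempty $F$ admits a routing of a $(\tau,w)$-complex with $\tau/(3L)\geq\gamma(F)/360$.
\end{lemma}

\begin{proof}
For large $q$, there is a matching-linked set in $F\boxtimes K_q$ of size $M\geq\max(20,\gamma(F)q/2)$. Let $Y$ be the complete graph on this set, with all its triangles. Put $w=M^2/20$ and $\tau=M^3/60$. Then (C1) holds.

For an edge set $c$ and a vertex $h$, put $c_h=\{ij: hij\in\curl c\}$. Then $c_h=c+\cut\{i:hi\in c\}$, so $c_h$ has the same curl as $c$. Since $\sum_h|c_h|=3|\curl c|$, averaging gives (C2). If $\curl c=0$, then $c_h=0$ and $c$ is a cut. A cut with both sides of size at least $M/5$ has at least $4M^2/25>3w$ edges. This gives (C3).

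Partition $E(Y)$ into at most $M$ matchings, join each matching by disjoint paths, and project all vertices and paths to $F$. This is a routing with $|E_v|\leq qM$ for every $v$. Hence $L\leq qM^2$ and $\tau/(3L)\geq M/(180q)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take $F\in\Supp(\Gamma)$ of treewidth $k$, and combine Theorem~\ref{thm:linkage}, Lemma~\ref{lem:route} and Proposition~\ref{prop:lower}.
\end{proof}

\section{Counting motifs with few choices}\label{sec:upper}

The hard inputs above consist of roughly $s$ pieces of size $n/s$. We now show that $s$ choices reduce every input to pieces whose size is polynomial in $n\log n/s$. The resulting algorithm is correct for every outcome of its choices.

Let $\chi$ be the stable $2$WL coloring of the ordered pairs of nodes of $G$. A \emph{class} is a maximal set of nodes $u$ with the same color $\chi(u,u)$. We use two standard properties:
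\begin{itemize}
\item The color $\chi(u,v)$ determines $\chi(v,u)$, the atomic type of $(u,v)$, the classes of $u$ and $v$, and the multiset of pairs $(\chi(u,x),\chi(x,v))$ over all nodes $x$.
\item Nodes in the same class have equally many partners of each color.
\end{itemize}
For classes $C,C'$, call $(u,v)\in C\times C'$ \emph{rare} if its color occupies at most half of $C\times C'$. Equivalently, at most $|C'|/2$ nodes $v'$ satisfy $\chi(u,v')=\chi(u,v)$. Rarity is symmetric, and all pairs in $C\times C'$ that are not rare have the same color. A \emph{cluster} is a connected component of the graph of rare pairs on $V(G)$.

\begin{lemma}\label{lem:clusters}
Let $d\geq1$. After at most $(n\log n)/d$ choices, each giving one node a fresh label, every cluster meets every class in at most $2d^2$ nodes.
\end{lemma}

\begin{proof}
While some node has more than $d$ rare partners, choose any such node $u$, give it a fresh label, and recompute $\chi$. The coloring becomes finer, and the new class of a node $v$ determines the old color $\chi(u,v)$. Hence the class of each rare partner of $u$ at least halves. The sum over all nodes of the logarithm of their class size starts at no more than $n\log n$ and drops by more than $d$ each time. This bounds the number of choices.

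At the end, every node has at most $d$ rare partners. Let $x$ lie in a class with more than $2d^2$ nodes. The pair $(x,x)$ is rare. Suppose that $(u,v)$ and $(v,x)$ are rare. Every $x'$ with $\chi(u,x')=\chi(u,x)$ is then also reached from $u$ by two rare pairs. There are at most $d^2$ such nodes, so $(u,x)$ is rare. By induction along paths, every node in the cluster of $x$ is a rare partner of $x$. That cluster therefore has at most $d$ nodes.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:clusters} with $d=\lceil(n\log n)/s\rceil$. The colors are pure objects and can be renamed to integers after each round. By Example~\ref{ex:tables}, computing the colorings and clusters takes space $n^{O(1)}$, and the classes come with an order.

It suffices to compute $\homs(F,G)$, with respect to the original labels, for each $F\in\Supp(\Gamma)$. We go through the maps $\beta$ that assign to each node of $F$ a class with the same original label. Since the classes are ordered, we can treat one $\beta$ at a time without making choices.

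For an edge $e=ab$ of $F$, consider the function on $\beta(a)\times\beta(b)$ that indicates an edge with the label of $e$. Write it as $m_e+r_e$, where the constant $m_e$ is its value on the pairs that are not rare, or $0$ if there are none. Then $r_e$ vanishes outside the rare pairs. Expanding the product over the edges, the number of homomorphisms that respect $\beta$ is
\[
\sum_{E'\subseteq E(F)}\ \prod_{e\notin E'}m_e\ \prod_{F'}
\Bigg(\sum_{Q}\ \sum_{x}\ \prod_{ab\in E(F')}r_{ab}(x_a,x_b)\Bigg).
\]
Here $F'$ ranges over the components of $(V(F),E')$, $Q$ over the clusters, and $x$ over $\prod_{a\in V(F')}(\beta(a)\cap Q)$. The restriction to one cluster is valid because $F'$ is connected.

Each $F'$ has treewidth at most $k$. We compute the sum over $x$ by dynamic programming along a nice tree decomposition, for all $Q$ in parallel. By Lemma~\ref{lem:clusters}, each table has at most $n(2d^2)^{k+1}$ entries, and these are integers of $O(|V(F)|\log n)$ bits. Each step uses a bounded number of the operations in Example~\ref{ex:tables}. The space is therefore $n^{O(1)}d^{O(k)}$, up to a factor depending on $\Gamma$.
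\end{proof}

\section{Determining the exponent for subgraph counting}

For the three families of parameters studied by \citet{lb}, we close the logarithmic gap. Let $\mathsf{Sub}_H$ and $\mathsf{Ind}_H$ count the subgraphs and the induced subgraphs isomorphic to $H$. A \emph{$p$-graphlet} is a connected induced subgraph on $p$ nodes.

\begin{theorem}\label{thm:tight}
Let $\Gamma$ be $\mathsf{Sub}_H$ for an unlabeled graph $H$, or $\mathsf{Ind}_H$ for a labeled graph $H$, or the number of $p$-graphlets. If $\Gamma$ has WL-dimension $k$, then
\[
\Space_\Gamma(n,s)=\Omega\big((n/(s\log n))^{c_1k}\big),
\]
where $c_1>0$ is absolute and the implied constant depends only on $\Gamma$.
\end{theorem}

With $\lceil n^{1-\varepsilon}\rceil$ choices, the optimal exponent for each of these problems is thus $\Theta(1+\varepsilon k)$.

Complete graphs no longer suffice as complexes, since the graphs in $\Supp(\mathsf{Sub}_H)$ may have only $O(k)$ edges. We use cosystolic expanders of bounded degree instead.

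\begin{theorem}[\citealp{kkl,ek}]\label{thm:hdx}
There are constants $D,\eta>0$ and an infinite sequence of graphs of degree at most $D$, each with a set of triangles, whose orders increase by a factor of at most $D$ at each step. A member with $m$ vertices satisfies the following:
\begin{enumerate}
\item $|\cut U|\geq\eta\min(|U|,m-|U|)$ for every vertex set $U$;
\item every edge set $c$ has the same curl as some $c'$ with $\eta|c'|\leq|\curl c|$;
\item an edge set of curl zero that is not a cut has at least $\eta m$ edges.
\end{enumerate}
\end{theorem}

These are the $2$-skeleta of the three-dimensional Ramanujan complexes of \citet{lsv}. For a fixed large $q$ and every large $e$, that construction gives a complex whose vertex set is a group between $\mathrm{PSL}_4(q^e)$ and $\mathrm{PGL}_4(q^e)$. This accounts for the condition on the orders.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
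For $\mathsf{Ind}_H$ with $|V(H)|=p\geq2$, and for $p$-graphlets, the support contains a clique on $p$ nodes and $k=p-1$ \citep{lb}. That clique has linkage capacity $p$, so Lemma~\ref{lem:route} and Proposition~\ref{prop:lower} apply.

The support of $\mathsf{Sub}_H$ consists of the quotients of $H$ by partitions into independent sets \citep{cdm}. Let $\nu$ be the size of a largest matching in $H$. Every quotient has a vertex cover of size at most $2\nu$, so $k\leq\max(1,2\nu)$. Bounded values of $k$ are covered by $\Space_\Gamma(n,s)\geq n$ when $c_1$ is small. We may therefore assume that $\nu$ is large.

Take $Y$ from Theorem~\ref{thm:hdx} with $m$ vertices, where $\nu/D^2\leq m\leq\nu/D$. It has at most $\nu$ edges. Put $w=\eta m/20$ and $\tau=\eta w$. Then (C1) holds because $m$ is large, (C2) follows from item~2, and (C3) follows from items~3 and~1.

Choose a matching in $H$ with one edge for each edge $ij$ of $Y$. Put one end of that edge into a set $S_i$ and the other into $S_j$. In each $H[S_i]$, identify a maximal independent set to a single node $\rho(i)$. The resulting quotient $F$ lies in $\Supp(\mathsf{Sub}_H)$. By maximality, $\rho(i)$ is adjacent to every other node in the image of $S_i$. Hence the union $P_{ij}$ of the images of $S_i$ and $S_j$ is connected for each edge $ij$, and we have a routing.

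For $v$ in the image of $S_i$, every triangle in $\Phi_v$ contains $i$. So $L\leq D^2$, and $\tau/(3L)\geq\eta^2\nu/(60D^4)=\Omega(k)$. Proposition~\ref{prop:lower} completes the proof.
\end{proof}

Since cliques are cores, Proposition~\ref{prop:lower} also shows that merely \emph{detecting} a $p$-clique requires space $(n/(s\log n))^{\Omega(p)}$.

\section{Conclusions and Limitations}

The WL-dimension of a motif parameter measures its cost well beyond the WL hierarchy. Adaptive construction of objects, arbitrary numerical computation and $n^{1-\varepsilon}$ random choices together improve the exponent by at most a factor $O(\log k/\varepsilon)$. For the standard counting problems the factor is $O(1/\varepsilon)$. An exponent independent of the pattern requires $n^{1-o(1)}$ choices, and that many suffice.

We have not removed the factor $\log k$ for all parameters. It remains, for instance, for homomorphism counts from cubic expanders, whose linkage capacity is $\Theta(k/\log k)$ \citep{cdnw}. Our constants are also too weak to compare architectures at small dimensions such as $k=2$ or $k=3$. Choices are counted over the whole run, so the lower bound does not address unlimited resampling. Finally, the upper bound saves space but not time, since it enumerates the maps from the pattern to the classes.

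\appendix

\section{Proofs of Lemmas~\ref{lem:differ} and~\ref{lem:touch}}\label{app:first}

The first proof combines the counting argument of \citet{roberson} with the product argument of \citet{cdm} and \citet{seppelt}.

\begin{proof}[Proof of Lemma~\ref{lem:differ}]
The \emph{shape} of a homomorphism from $F$ to $A$ or $A_j$ records, for each node of $F$, the copy containing its image and the coordinates $v$ and $u$ of that image. The conditions on these data are the same for both targets.

For a fixed shape, the possible $y$-coordinates are the solutions of a linear system over $\F$. It consists of the equations \eqref{eq:parity} and the agreement conditions along edges, and it splits into independent subsystems, one for each copy. Passing from $A$ to $A_j$ makes the subsystem of copy $j$ homogeneous and changes nothing else. So the number of solutions does not decrease.

Consider a shape that sends every node $v$ of $F$ to a node with first coordinate $v$. The union of the sets $P_e$ is connected, so it is mapped into one copy. As each $P_e$ is connected, all its nodes receive the same value $y_e$. Adding \eqref{eq:parity} over all vertices of $Y$ counts each $y_e$ twice and gives $b=0$. Hence such a shape has no solution in $A$. In $A_j$, the shape of this kind that lies in copy $j$ and has all $u$-coordinates equal to $1$ has the solution $y=0$. Therefore $\homs(F,A)<\homs(F,A_j)$.

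Writing $\Gamma=\sum_i\mu_i\homs(F_i,\cdot)$, we have
\[
\Gamma(A_j\times B)-\Gamma(A\times B)=\sum_i\mu_i\big(\homs(F_i,A_j)-\homs(F_i,A)\big)\homs(F_i,B).
\]
The coefficient belonging to $F$ is nonzero. By linear independence, some $B$ with at most $p$ nodes makes the sum nonzero. The same $B$ works for all $j$, since the graphs $A_j$ are isomorphic.

Finally, let $F$ be a core and suppose that it has a homomorphism to $A$. Its first coordinate is an automorphism of $F$. Precomposing with the inverse gives a homomorphism with a shape that we have just excluded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:touch}]
The group $\mathrm{Alt}(N)$ is perfect. The group $\mathcal E$ is generated by the two-element sets, and each $\{a,b\}=\{a,c\}+\{b,c\}$ is a commutator of an element of $\mathcal E$ with an even permutation. So $K$ is perfect, and its nontrivial irreducible complex representations have dimension at least $2$.

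A draw from a pure pool touches nothing. Consider a choice, and let $J$ be the set of copies not touched before it. The group $\prod_{j\in J}K_j$ fixes all earlier draws, hence the state and the pool. The orbit $O$ of the chosen object under this group lies in the pool, so $|O|\leq T$.

Let $J'\subseteq J$ be the set of copies that this choice touches. For $j\in J'$, the subgroup $K_j$ is normal, so its orbits on $O$ all have the same size, which is at least $2$. The $K_j$-invariant vectors in the permutation representation $\mathbb C[O]$ therefore have dimension at most $|O|/2$.

Decompose $\mathbb C[O]$ into irreducible representations $W=\bigotimes_{j\in J}W_j$. For each $j\in J'$, the summands with nontrivial $W_j$ make up at least half of the dimension. By averaging, some summand has at least $|J'|/2$ nontrivial factors. Thus $T\geq2^{|J'|/2}$, and each choice touches at most $2\log T$ new copies.
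\end{proof}

\section{Proof of Lemma~\ref{lem:couple}}\label{app:couple}

Fix $j$ and write $K$ for $K_j$. If the inputs have a factor $B$, its coordinate is left unchanged by every map below, and we omit it from the notation. The proof has four parts: a bound from orbit sizes, the construction of corrections, the translation of objects, and the translation of runs.

\subsection{Objects with small orbits}

As $N$ is even, the constant functions belong to $\mathcal E$. They give a central subgroup $Z=\F^\Phi$ of $K$. On copy $j$, an element $z\in Z$ adds $\langle\curl e,z\rangle$ to each coordinate $y_e$.

For an object or an assignment $x$, let $\Lambda(x)\subseteq\F^\Phi$ be the orthogonal complement of its stabilizer in $Z$. Thus $z$ fixes $x$ exactly when $z\in\Lambda(x)^\perp$. We record three facts.
\begin{itemize}
\item $\Lambda(x)$ lies in the image of $\curl$, since every $z$ orthogonal to this image acts trivially.
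\item $\Lambda(zx)=\Lambda(x)$ for $z\in Z$, since $Z$ is abelian.
\item For an assignment $\alpha$, the space $\Lambda(\alpha)$ is the sum of the spaces of its values.
\end{itemize}
The \emph{width} of a subspace of the image of $\curl$ is the largest Hamming weight of its members. The width of a sum is at most the sum of the widths.

\begin{lemma}\label{lem:orbit}
If $\ell\in\Lambda(x)$, then the $K$-orbit $O$ of $x$ has size at least $N^{|\ell|}$.
\end{lemma}

\begin{proof}
Let $W\subseteq\mathbb C[O]$ be the subspace on which each $z\in Z$ acts as $(-1)^{\langle\ell,z\rangle}$. It is $K$-invariant because $Z$ is central. It contains $\sum_z(-1)^{\langle\ell,z\rangle}zx$, in which the coefficient of $x$ is positive. So $W\neq0$.

Decompose $W$ into common eigenspaces of the abelian normal subgroup $\mathcal E^\Phi$. A character of this group is given by sets $S_t\subseteq[N]$ for $t\in\Phi$, each determined up to complement. It sends $(\varphi_t)_t$ to $(-1)^{\sum_t\sum_{u\in S_t}\varphi_t(u)}$. For a character occurring in $W$, the size $|S_t|$ is odd exactly when $t\in\ell$.

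The group $\mathrm{Alt}(N)^\Phi$ permutes the characters that occur. Up to complement, a set of odd size $r$ has $\binom Nr$ images under $\mathrm{Alt}(N)$, or half that number if $r=N/2$. For $N\geq6$ this is at least $N$. Hence $|O|\geq\dim W\geq N^{|\ell|}$.
\end{proof}

Call an object $x$ \emph{light} if $\Lambda(y)$ has width at most $\tau/3$ for $y=x$ and for every $y$ occurring in $x$ at any depth. A node of copy $j$ with first coordinate $v$ has the space $\Lambda_v=\operatorname{span}\{\curl e:e\in E_v\}$, whose width is at most $L\leq\tau/3$. Other nodes have the zero space. So all nodes are light.

\subsection{Gauges}

Let $c$ be an edge set with $\curl c=0$ and $|c|\leq3w$. By (C3), $c=\cut U$ with $|U|<|V(Y)|/5$, and $U$ is unique because $Y$ is connected. Put $\theta(c)=1$ if $i_0\in U$, and $\theta(c)=0$ otherwise. For edge sets of this kind,
\begin{equation}\label{eq:five}
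c_1+\dots+c_r=0\ \text{ and }\ r\leq5\quad\Longrightarrow\quad\theta(c_1)+\dots+\theta(c_r)=0.
\end{equation}
Indeed, the symmetric difference of the sets $U$ has an empty cut and fewer than $|V(Y)|$ vertices, so it is empty.

Let $\Lambda$ have width at most $\tau$. A \emph{gauge on $\Lambda$} assigns a value $g(c)\in\F$ to each edge set $c$ with $|c|\leq w$ and $\curl c\in\Lambda$, such that
\begin{equation}\label{eq:gauge}
g(c_1)+g(c_2)+g(c_3)=\theta(c_1+c_2+c_3)\qquad\text{whenever }\curl(c_1+c_2+c_3)=0.
\end{equation}
In particular $g(0)=0$. Gauges restrict to subspaces, and $Z$ acts on them by $(zg)(c)=g(c)+\langle\curl c,z\rangle$.

\begin{lemma}\label{lem:gauge}
Let $\Lambda$ have width at most $\tau$. There is a gauge on $\Lambda$. The group $Z$ acts transitively on these gauges, with stabilizer $\Lambda^\perp$. Every gauge on a subspace of $\Lambda$ extends to $\Lambda$.
\end{lemma}

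\begin{proof}
By (C2), choose for each $\ell\in\Lambda$ an edge set $r(\ell)$ of size at most $w$ and curl $\ell$, with $r(0)=0$. On $\Lambda\times\F$ define
\[
(\ell,a)\oplus(\ell',a')=\Big(\ell+\ell',\ a+a'+\theta\big(r(\ell)+r(\ell')+r(\ell+\ell')\big)\Big).
\]
This operation is commutative, has identity $(0,0)$, and makes every element its own inverse. It is associative by \eqref{eq:five}, as the four arguments of $\theta$ in the associative law add up to zero. We thus have a vector space over $\F$. Choose a linear form $\psi$ on it with $\psi(0,1)=1$, and put
\[
g(c)=\psi\big(\curl c,\ \theta(c+r(\curl c))\big).
\]
Suppose that $c_1,c_2,c_3$ have curls $\ell_1,\ell_2,\ell_3$ with sum zero. By linearity of $\psi$,
\[
\sum_{h=1}^3g(c_h)=\theta\big(r(\ell_1)+r(\ell_2)+r(\ell_3)\big)+\sum_{h=1}^3\theta\big(c_h+r(\ell_h)\big).
\]
This equals $\theta(c_1+c_2+c_3)$ by \eqref{eq:five}. So $g$ is a gauge.

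By \eqref{eq:gauge}, the difference of two gauges depends only on $\curl c$ and is a linear form on $\Lambda$. It is therefore given by some $z\in Z$, and it vanishes exactly when $z\in\Lambda^\perp$. To extend a gauge from a subspace, take any gauge on $\Lambda$ and adjust its restriction by an element of $Z$.
\end{proof}

\subsection{Translating objects}

Let $x$ be a light object over $A$, and let $g$ be a gauge on a space containing $\Lambda(x)$. We define an object $\tr_g(x)$ over $A_j$ that depends only on $x$ and the restriction of $g$ to $\Lambda(x)$. The same definition translates from $A_j$ to $A$, and we use the same notation in both directions.

Nodes outside copy $j$ are unchanged. For a node of copy $j$, put
\[
\tr_g(v,u,y)=\big(v,\ u,\ (y_e+g(e))_{e\in E_v}\big).
\]
Let $\rho(i)=v$. By (C1), we can add the edges at $i$ one at a time in \eqref{eq:gauge}, which gives
\[
\sum_{e\ni i}g(e)=g(\cut\{i\})=\theta(\cut\{i\})=[i=i_0].
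\]
Hence each gauge on $\Lambda_v$ gives a bijection between the nodes of $G^1$ and of $G^0$ with first coordinate $v$. Two nodes translated by the same gauge keep their atomic type, since their common coordinates receive the same shifts.

For a set $x$, define recursively
\[
\tr_g(x)=\big\{\tr_h(y):\ y\in x,\ h\text{ a gauge on }\Lambda(x)+\Lambda(y)\text{ that agrees with $g$ on }\Lambda(x)\big\}.
\]

\begin{lemma}\label{lem:objects}
Let $x$ be light and let $g$ be a gauge on $\Lambda\supseteq\Lambda(x)$.
\begin{enumerate}
\item[(a)] For $z\in Z$, we have $\tr_g(zx)=\tr_{zg}(x)=z\tr_g(x)$.
\item[(b)] Let $x$ be a set and let $\Lambda$ have width at most $2\tau/3$. For $y\in x$, choose an extension $g_y$ of $g$ to $\Lambda+\Lambda(y)$ that depends only on the space $\Lambda(y)$. Then $y\mapsto\tr_{g_y}(y)$ maps $x$ onto $\tr_g(x)$.
\item[(c)] The object $\tr_g(x)$ is light, $\Lambda(\tr_g(x))=\Lambda(x)$, and $\tr_g(\tr_g(x))=x$. The map in (b) is a bijection.
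\end{enumerate}
\end{lemma}

\begin{proof}
(a) On a node of copy $j$, all three expressions add $g(e)+\langle\curl e,z\rangle$ to $y_e$. Other nodes are unchanged. For sets, use induction and note that $h$ agrees with $g$ on $\Lambda(x)$ exactly when $zh$ agrees with $zg$ there.

(b) Each $\tr_{g_y}(y)$ lies in $\tr_g(x)$ by definition. Conversely, take a member $\tr_h(y)$ as in the definition. By Lemma~\ref{lem:gauge}, $h=zg_y$ on $\Lambda(x)+\Lambda(y)$ for some $z$. Both $h$ and $g_y$ agree with $g$ on $\Lambda(x)$, so $z$ fixes $x$ and $zy\in x$. As $g_{zy}=g_y$, part (a) gives $\tr_h(y)=\tr_{g_{zy}}(zy)$.

(c) The claims are immediate for nodes. Let $x$ be a set, assume them for its members, and put $x'=\tr_g(x)$. By (a), every $z$ that fixes $x$ fixes $x'$. So $\Lambda(x')\subseteq\Lambda(x)$, and $x'$ is light.

Apply (b) first to $x$ and then to $x'$, both times with the space $\Lambda(x)$. We may use the same extensions twice, since translation preserves the spaces of the members. This gives
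\[
\tr_g(x')=\{\tr_{g_y}(\tr_{g_y}(y)):y\in x\}=x.
\]
Part (a) now gives $\Lambda(x)\subseteq\Lambda(x')$. Finally, two members with the same image in (b) have the same space, hence the same gauge. Translating back shows that they are equal.
\end{proof}

It follows that a gauge on a space containing $\Lambda(x)+\Lambda(y)$ preserves the truth values of $x=y$ and $y\in x$. By induction, translation fixes every pure object. By (c), it sends no other object to a pure one.

\subsection{Translating runs}

We write $\sigma^G(\alpha)$ for the value of a term $\sigma$ in $G$ under an assignment $\alpha$. Assignments are translated value by value.

\begin{lemma}\label{lem:terms}
Suppose that a term is evaluated in $A$, under an assignment fixed by $K$, in space less than $N^{\tau/3}$. Whenever a subterm $\sigma$ is evaluated under $\alpha$ in this process, every gauge $g$ on $\Lambda(\alpha)$ satisfies
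\[
\sigma^{A_j}(\tr_g\alpha)=\tr_g\big(\sigma^A(\alpha)\big).
\]
\end{lemma}

\begin{proof}
The set of assignments used and the set of objects occurring are both $K$-invariant. By Lemma~\ref{lem:orbit}, all these objects are light and each $\Lambda(\alpha)$ has width at most $\tau/3$. An automorphism fixing $\alpha$ fixes $\sigma^A(\alpha)$, so $\Lambda(\sigma^A(\alpha))\subseteq\Lambda(\alpha)$. Both sides of the equation are therefore defined. We use induction on $\sigma$ and write $\Lambda=\Lambda(\alpha)$.

\emph{Basic operations.} Variables and $\emptyset$ are immediate. For $V$, apply Lemma~\ref{lem:objects}(b): all nodes of copy $j$ with the same first coordinate are translated by one gauge, so the result is the node set of $A_j$. For pairs and for the member of a singleton, apply (b) with $g_y=g$. Cardinalities are preserved by (c). We have already seen that tests, atomic types and pure objects are preserved, and the last of these covers the terms $f(\sigma_1)$.

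\emph{Union.} Let $x$ be the value of the argument. By (b), a member of $\tr_g(\bigcup x)$ has the form $\tr_h(y')$, where $y'\in y\in x$ and $h$ extends $g$ to $\Lambda+\Lambda(y')$. Extend $h$ to $\Lambda+\Lambda(y')+\Lambda(y)$, which has width at most $\tau$. Then $\tr_h(y')\in\tr_h(y)\in\tr_g(x)$.

Conversely, applying (b) twice writes each member of a member of $\tr_g(x)$ as $\tr_h(y')$, where $y'\in y\in x$ and $h$ extends $g$ to $\Lambda+\Lambda(y)+\Lambda(y')$. Since $y'\in\bigcup x$, this object lies in $\tr_g(\bigcup x)$.

\emph{Comprehension.} Let $\sigma=\{\sigma_1:x\in\sigma_2,\ \sigma_3\}$. Let $S$ consist of the members $y$ of $\sigma_2^A(\alpha)$ that pass the test $\sigma_3$. Put $r_y=\sigma_1^A(\alpha[x\mapsto y])$, so that $X=\sigma^A(\alpha)$ equals $\{r_y:y\in S\}$. Choose extensions $g_y$ as in (b). They are gauges on $\Lambda+\Lambda(y)=\Lambda(\alpha[x\mapsto y])$. The induction hypothesis for the three subterms, together with (b), gives
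\[
\sigma^{A_j}(\tr_g\alpha)=\{\tr_{g_y}(r_y):y\in S\}.
\]
This set is contained in $\tr_g(X)$, because $r_y\in X$ and $g_y$ extends $g$.

Conversely, by (b), a member of $\tr_g(X)$ is $\tr_h(r_y)$ for some $y\in S$ and some extension $h$ of $g$ to $\Lambda+\Lambda(r_y)$. Extend $h$ to $\Lambda+\Lambda(y)$. Then $h=zg_y$ for some $z\in\Lambda^\perp$. This automorphism fixes $\alpha$, so $zy\in S$ and $r_{zy}=zr_y$. By (a),
\[
\tr_h(r_y)=\tr_{g_y}(zr_y)=\tr_{g_{zy}}(r_{zy}),
\]
which lies in the displayed set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
An object fixed by $K$ has the zero space, on which there is exactly one gauge. Write $\tr$ for the corresponding translation. While copy $j$ is untouched, we maintain that the state $X$ on $A$ is fixed by $K$ and that the state on $A_j$ is $\tr(X)$. This holds initially.

By Lemma~\ref{lem:terms}, the values of $\mathsf{Out}$ correspond under $\tr$. So either both runs halt with the same output, or neither halts. In the latter case the pools also correspond, and Lemma~\ref{lem:objects} gives a bijection between their members. We couple the two uniform draws along this bijection. If the pools have no members, both runs use $\emptyset$.

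If the object $y$ drawn on $A$ is fixed by $K$, then its partner is $\tr(y)$. Lemma~\ref{lem:terms}, applied to $\mathsf{Next}(X,y)$, restores the invariant. Otherwise copy $j$ has been touched, and we let the two runs continue independently.
\end{proof}

\end{document}
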